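\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{\bf Uniformly Ergodic Pseudo-Marginal MCMC for Structurally
Nonidentifiable Models with Singular Fibres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian inference in rational ordinary differential equation (ODE) models whose output determines only some combinations of the parameters. Wang, Han and Li proposed a pseudo-marginal sampler on these combinations. Their error bound assumes finite weight variances and contains a term of order $N^{-1/2}$ in the number of auxiliary samples, and their uniform rate requires a map of combinations without singularities.
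We show that every rational map admits a proposal whose normalized weights are bounded by one constant over all fibres, for a prior bounded above and below on a compact semialgebraic set. With $N=1$, the sampler then has the spectral gap of the ideal marginal chain up to this constant, for every likelihood.
For Gaussian noise we also construct a proposal between fibres for which the total variation error after $k$ steps is at most $2^{-k}$, for every initial state, data set and noise level. Each step uses one ODE solve. For $T$ well-spread observations from the model with noise level $\sigma$, the expected number of solves needed to build this proposal is polylogarithmic in $\sqrt T/\sigma$, uniformly in the true parameter, and logarithmic for each fixed true parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

ODE models in systems biology and epidemiology are usually fitted to partial observations of the state. The data may then determine only a vector $c=\xi(\theta)$ of combinations of the parameters, and the posterior spreads along the fibres of $\xi$. Markov chain Monte Carlo (MCMC) methods must move both within and between these fibres, whose shape can degenerate. A small example is
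\begin{equation}\label{eq:toy}
x'=\theta_1-x,\qquad y=\theta_2x,\qquad x(0)=0,
\end{equation}
with a uniform prior on $[0,1]^2$. Here $c=\theta_1\theta_2$, and the fibres are hyperbolas that collapse onto the axes as $c\to0$. Given $c$, the density of $\theta_1$ is $1/\{\theta_1\log(1/c)\}$ on $[c,1]$. If $\theta_1$ is proposed uniformly on $[0,1]$, the normalized importance weight has second moment $(c^{-1}-1)/\log^2(1/c)$, which is unbounded. If $\log\theta_1$ is proposed uniformly on $[\log c,0]$, the weight is constant. We show that a repair of this kind, with bounded weights, exists for every rational map.

\citet{KK} introduced identification-aware MCMC, in which local updates are combined with moves between observationally equivalent parameters. Their spectral gap bound for curved fibres assumes connected $C^1$ fibres, marginal and conditional densities bounded above and below, and exact conditional draws. \citet{WH} treat disconnected fibres under a uniform rank condition. The closest work is that of \citet{WHL}, who prove two convergence theorems for rational ODE models. Their Theorem~3.1 gives a geometric sampler the rate $(1-\delta)^k$, where $\delta\le\min\pi/\max\pi$ and $\pi$ is the posterior density. This $\delta$ is exponentially small for informative data. Their Theorem~3.2 concerns a pseudo-marginal chain on $c$ with $N$ auxiliary samples and, under moment assumptions on the weights, states that
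\begin{equation}\label{eq:WHL}
\TV(\mathcal L(\theta_k),\pi)\le \TV(\mathcal L(c_k),\pi_{\cC})+C_kN^{-1/2},
\end{equation}
where $\pi_{\cC}$ is the posterior of $c$. They derive a uniform rate when the singular values of $D\xi$ are bounded away from zero, and argue that uniform variance bounds and uniform ergodicity should not be expected for general rational maps.

A related literature asks for samplers that remain efficient as the posterior concentrates. \citet{RS} prove a noise-independent spectral gap for Gaussian targets, and robust acceptance rates and jump distances near a point or a linear manifold. \citet{AGT} design a constrained Hamiltonian sampler for posteriors near a smooth manifold. There are also samplers for a fixed semialgebraic set \citep{DHL} or algebraic manifold \citep{BM}. Tropical sampling \citep{Bor,BSST} uses piecewise monomial proposals for integrands built from polynomials that do not vanish on the positive orthant, with weight bounds that depend on the coefficients. Our proposals are also piecewise monomial, but the bounds must hold over a whole family, including its degenerate members.

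The contributions of this paper are the following.
(i) We construct envelopes for any semialgebraic family of densities with bounded supports, with cost and efficiency independent of the member of the family (Lemma~\ref{lem:env}).
(ii) With this proposal, the estimator of \citet{WHL} has uniformly bounded normalized weights for every rational $\xi$. Their moment and regularity assumptions become unnecessary, the last term of \eqref{eq:WHL} is absent, and $N=1$ suffices (Theorem~\ref{thm:pm}).
(iii) For Gaussian noise we obtain uniform ergodicity at any prescribed rate, for all data, after a set-up whose cost is polylogarithmic even at singular true parameters (Theorem~\ref{thm:main}).
In exchange, we require a semialgebraic parameter space, such as a box, and a prior density bounded above and below. Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:meth} contains the constructions and proofs, Section~\ref{sec:case} works through three models, and Section~\ref{sec:dis} discusses limitations.

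\section{Preliminary}\label{sec:pre}

Consider the model
\begin{equation}\label{eq:model}
x'=F(x,\theta),\qquad y=G(x,\theta)\in\R^m,\qquad x(0)=x_0(\theta),\qquad \theta\in\Theta\subset\R^d,
\end{equation}
where $F$, $G$ and $x_0$ are rational. Time is scaled so that all observations lie in $[0,1]$. Given a prior density $p$ and a likelihood $L$, the posterior is $\pi=Lp/Z$, where $0<Z<\infty$. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}
\item[(i)] $\Theta$ is compact, semialgebraic, and equal to the closure of its interior.
\item[(ii)] $0<p_-\le p\le p_+<\infty$ on $\Theta$. We put $\kappa=p_+/p_-$.
\item[(iii)] $\xi$ is a rational map into $\R^r$ of generic rank $r\ge1$. The output is constant on each fibre $\mathcal M_c=\{\theta\in\Theta:\xi(\theta)=c\}$, and $L(\theta)=L_{\cC}(\xi(\theta))$ wherever $\xi$ is defined.
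\end{enumerate}
\end{assumption}

The map $\xi$ may have poles and critical points in $\Theta$, and its fibres may be singular or disconnected. For a kernel $P$ reversible with respect to $\nu$, we write
\[
\mathcal E_P(\varphi)=\frac12\iint\{\varphi(a)-\varphi(a')\}^2\,\nu(da)P(a,da'),\qquad
\Gap(P)=\inf_\varphi\frac{\mathcal E_P(\varphi)}{\Var_\nu(\varphi)} .
\]

Costs are counted in exact real arithmetic. An \emph{operation} is an arithmetic operation, a comparison, a table look-up, an evaluation of $\exp$, $\log$ or $p$, a uniform random draw, or the computation of the real roots of a univariate polynomial whose degree is bounded in terms of the model. Preprocessing that depends only on the model is done once and is not counted.

We use quantifier elimination, cell decomposition, uniform finiteness and semialgebraic selection without comment \citep{BPR}. One consequence is needed twice. If $f$ is a semialgebraic function, there are finitely many polynomials $P_j(w,X)$ such that, for each $w$,
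\begin{equation}\label{eq:root}
f(w)\text{ is a root of some }P_j(w,\cdot)\not\equiv0 .
\end{equation}
Indeed, take the polynomials whose signs describe the graph. If \eqref{eq:root} failed, the graph would contain a vertical segment. In particular, a fixed semialgebraic function can be evaluated in a bounded number of operations, by listing roots and testing signs. We also use two published results.
\begin{enumerate}
\item[(F1)] For a bounded semialgebraic set $A$ of dimension at most $r$ there is a constant $C$ such that the part of $A$ in any ball of radius $R$ is covered by $C(1+R/h)^r$ balls of radius $h$ \citep[Corollary~5.7]{YC}.
\item[(F2)] The volume of the members of a semialgebraic family of bounded sets is a polynomial in globally subanalytic functions of the parameter and logarithms of positive such functions (\citealp{CLR}; \citealp[Theorem~1.3]{CM}). In one variable $t$, a globally subanalytic function has a convergent Puiseux expansion as $t\downarrow0$.
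\end{enumerate}

\section{Method}\label{sec:meth}

We first construct a sampler for semialgebraic families of densities. Section~\ref{sec:pm} applies it to the fibres of $\xi$. Section~\ref{sec:between} applies it to unions of nearby fibres.

\subsection{Envelopes for semialgebraic densities}\label{sec:env}

In this subsection $\tau$ is a finite-dimensional parameter, $x\in\R^d$ is the variable to be sampled, and $x_{<i}=(x_1,\dots,x_{i-1})$. A \emph{monomial} in $z$ is a function $A(\tau)z_1^{e_1}\cdots z_d^{e_d}$ with $A>0$ semialgebraic and $e_i\in\mathbb Q$. We write $f\asymp g$ if $f/g$ lies between two positive constants that depend on neither $\tau$ nor $x$.

The first lemma is a form of the preparation theorem of \citet{Par} and \citet{LR}; see also \citet{DS} and the cell preparation of \citet{CM}. We include an elementary proof, since we need property (a) and an effective construction.

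\begin{lemma}\label{lem:prep}
Let $S$ be a semialgebraic set of pairs $(\tau,x)$ with bounded sections $S_\tau$, and let $f_1,\dots,f_l$ be positive semialgebraic functions on $S$. Up to a set with Lebesgue null sections, $S$ is a finite disjoint union of cells
\[
\{(\tau,x):\tau\in B,\ a_i(\tau,x_{<i})<z_i<b_i(\tau,x_{<i}),\ 1\le i\le d\},\qquad
z_i=\pm\{x_i-\zeta_i(\tau,x_{<i})\},
\]
with fixed signs and semialgebraic $B,a_i,b_i,\zeta_i$, where $a_i,b_i,\zeta_i$ are defined on the set given by $\tau\in B$ and the first $i-1$ conditions. For each cell:
\begin{enumerate}
\item[(a)] for every $i$, either $a_i\equiv0<b_i$ or $0<2a_i\le b_i$;
\item[(b)] every $f_j$ is $\asymp$ a monomial in $z$, and every $b_i$ and nonzero $a_i$ is $\asymp$ a monomial in $z_{<i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$; there is nothing to prove for $d=0$. Put $w=(\tau,x_{<d})$. All partitions below are finite and semialgebraic.

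By \eqref{eq:root}, after a partition each $f=f_j$ satisfies an equation $\sum_{i=0}^nP_i(w,x_d)f^i=0$ whose polynomial coefficients have no common zero on the piece. At each point the two terms of largest modulus are nonzero and within a factor $n$ of each other. Partitioning according to their indices $i\ne i'$ gives $f\asymp|P_{i'}/P_i|^{1/(i-i')}$. We therefore consider finitely many polynomials that do not vanish on the piece.

Partition so that their degrees in $x_d$ are constant, and factor each as a leading coefficient times $\prod_\chi(x_d-\chi(w))$. With the complex roots ordered lexicographically, their real and imaginary parts are semialgebraic in $w$. Among $0$ and the real parts of all these roots, let $\zeta(w)$ be nearest to $x_d$. Partition according to this choice and the sign of $x_d-\zeta$, discard the graph $x_d=\zeta$, and put $z_d=|x_d-\zeta|$. For every root $\chi$,
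\[
z_d\le|x_d-\chi|,\qquad |\zeta-\chi|\le2|x_d-\chi|,\qquad |x_d-\chi|\le z_d+|\zeta-\chi| .
\]
Thus $|x_d-\chi|$ is within a factor $2$ of $\max(z_d,|\zeta-\chi|)$. Partitioning according to which term is larger, we get
\[
f_j\asymp A_j(w)z_d^{e_j}
\]
with $A_j>0$ semialgebraic and $e_j\in\mathbb Q$.

By cell decomposition, each piece is a finite union of graphs, which we discard, and bands $a(w)<z_d<b(w)$ with $0\le a<b<\infty$. Split the base of a band into the sets $\{a=0\}$, $\{0<2a\le b\}$ and $\{b<2a\}$. Over the last set $z_d\asymp a$, so $f_j\asymp A_ja^{e_j}$. There we replace $z_d$ by $z_d-a$, the pair $(a,b)$ by $(0,b-a)$, and $(A_j,e_j)$ by $(A_ja^{e_j},0)$. Now (a) holds for $i=d$. It remains to apply the induction hypothesis to each base, with the functions $A_j$, $b$ and, if it is nonzero, $a$.
\end{proof}

In logarithmic coordinates each cell is within bounded distance of a polyhedron, and the density is comparable to the exponential of an affine function. Property (a) ensures that the polyhedron does not carry much more mass than the cell.

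\begin{lemma}\label{lem:env}
Let $f(\tau,x)=f_\tau(x)\ge0$ be semialgebraic, and let each $f_\tau$ have bounded support. There is a constant $W_0\ge1$ such that, whenever $0<\int f_\tau<\infty$, there are a probability density $g_\tau$ and a number $v_\tau$ with
\begin{equation}\label{eq:env}
f_\tau\le v_\tau g_\tau\quad\text{almost everywhere},\qquad \int f_\tau\le v_\tau\le W_0\int f_\tau .
\end{equation}
Deciding whether $\int f_\tau=0$, computing $v_\tau$, drawing from $g_\tau$ and evaluating $g_\tau$ each take a number of operations bounded independently of $\tau$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:prep} to $f$ on $\{f>0\}$. Then $\int f_\tau>0$ exactly when $\tau$ belongs to the set $B$ of some cell. Fix such a cell and such a $\tau$, with $\int f_\tau<\infty$. No constant below depends on $\tau$. Extend the $\zeta_i$ by zero, so that $x\mapsto z$ is a triangular, volume-preserving bijection of $\R^d$.

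In the coordinates $u_i=\log z_i$ the cell becomes
\[
\Gamma=\{u:u_i\in I_i(u_{<i}),\ 1\le i\le d\},\qquad I_i=(\log a_i,\log b_i).
\]
Each $I_i$ is a left half-line or has length at least $\log2$. By (b), there are a constant $K_1$ and affine functions $\alpha_i(u_{<i})$, $\beta_i(u_{<i})$, $\ell(u)$, with slopes independent of $\tau$, such that on $\Gamma$
\[
|\log a_i-\alpha_i|\le K_1,\qquad|\log b_i-\beta_i|\le K_1,\qquad
\bigl|\log\{f_\tau(x)z_1\cdots z_d\}-\ell(u)\bigr|\le K_1 .
\]
If $a_i\equiv0$, we omit the first inequality and put $\alpha_i=-\infty$. Define
\[
\Gamma'=\{u:u_i\in I_i'(u_{<i}),\ 1\le i\le d\},\qquad I_i'=(\alpha_i-K_1,\beta_i+K_1).
\]
This is an open polyhedron with at most $2d$ facets, and it contains $\Gamma$.

\emph{Step 1: comparison of masses.} Define $\Psi:\Gamma'\to\Gamma$, $u'\mapsto u$, one coordinate at a time. Given $u_{<i}$, let $u_i$ be the image of $u_i'$ under the increasing affine bijection from $I_i'(u'_{<i})$ onto $I_i(u_{<i})$. For half-lines we take the translation. Corresponding finite endpoints differ by at most $2K_1+C|u_{<i}-u'_{<i}|$, and hence so do $u_i$ and $u_i'$. By induction, $|u-u'|\le C$. For bounded intervals it follows that
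\[
|I_i'|/|I_i|\le 1+C/\log2 .
\]
Changing variables in $u_d',\dots,u_1'$ successively gives $\int_{\Gamma'}e^{\ell\circ\Psi}\le C\int_\Gamma e^\ell$. Since $|\ell-\ell\circ\Psi|\le C$,
\begin{equation}\label{eq:mass}
\int_{\Gamma'}e^{\ell}\le C\int_\Gamma e^\ell\le C'\int f_\tau<\infty .
\end{equation}

\emph{Step 2: covering the polyhedron.} By \eqref{eq:mass}, $\ell$ strictly decreases along every nonzero recession direction of $\overline{\Gamma'}$; otherwise the translates of a ball in that direction would carry infinite mass. In particular $\overline{\Gamma'}$ contains no line, so it is generated by its vertices $\mathsf v$ and extreme directions $\mathsf e$. Apply Carath\'eodory's theorem to the cone in $\R^{d+1}$ generated by the vectors $(1,\mathsf v)$ and $(0,\mathsf e)$. It shows that $\overline{\Gamma'}$ is the union of the $d$-dimensional sets of the form
\[
\Sigma=\Bigl\{\mathsf v_0+\sum_{i\le j}t_i(\mathsf v_i-\mathsf v_0)+\sum_{j<i\le d}t_i\mathsf e_i:\ t\ge0,\ \sum_{i\le j}t_i\le1\Bigr\}.
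\]
Their number is bounded in terms of $d$, and they are found by solving a bounded number of linear systems.

Label the vertices of $\Sigma$ so that $\ell(\mathsf v_0)$ is largest. Then $e^\ell$ is proportional to $\prod_ie^{-\gamma_it_i}$, where $\gamma_i\ge0$ for all $i$ and $\gamma_i>0$ for $i>j$. Let $\Sigma^+\supset\Sigma$ correspond to $t\in[0,1]^j\times[0,\infty)^{d-j}$. The set $\Sigma$ contains the part of $\Sigma^+$ where $t_1,\dots,t_j\le1/d$, and each factor $e^{-\gamma_it_i}$ is nonincreasing. Hence
\begin{equation}\label{eq:box}
\int_{\Sigma^+}e^\ell\le d^d\int_\Sigma e^\ell\le d^d\int_{\Gamma'}e^\ell .
\end{equation}
Under the density proportional to $e^\ell$ on $\Sigma^+$, the $t_i$ are independent uniform, truncated exponential or exponential variables. They can be drawn by inversion, and the integral has a closed form.

\emph{Step 3: the envelope.} Summing over the cells above $\tau$, put
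\[
E_\tau(x)=\sum_{\text{cells}}\ \sum_\Sigma\frac{e^{K_1+\ell(\log z)}}{z_1\cdots z_d}\,\mathbf 1\{z>0,\ \log z\in\Sigma^+\},
\qquad v_\tau=\int E_\tau,\qquad g_\tau=\frac{E_\tau}{v_\tau} .
\]
Then $E_\tau\ge f_\tau$ almost everywhere, and \eqref{eq:mass} and \eqref{eq:box} give $v_\tau\le W_0\int f_\tau$. The density $g_\tau$ is a mixture, with explicit weights, of a bounded number of the laws in Step~2, carried back to $x$ by evaluating fixed semialgebraic functions. This proves the cost bounds.
\end{proof}

\subsection{Pseudo-marginal MCMC}\label{sec:pm}

We use the coordinate partition estimator of \citet{WHL}. Split $\theta=(\theta_{\mathcal I},\theta_{\mathcal D})\in\R^{d-r}\times\R^r$ so that $\Delta=|\det(\partial\xi/\partial\theta_{\mathcal D})|$ is not identically zero. The sets
\[
\cS(x,c)=\{\theta\in\Theta:\theta_{\mathcal I}=x,\ \xi(\theta)=c,\ \Delta(\theta)\ne0\}
\]
are discrete and form a semialgebraic family, so their sizes have a finite upper bound $K_0$. The change of variables $\theta\mapsto(\theta_{\mathcal I},\xi(\theta))$ gives, for $\varphi\ge0$,
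\begin{equation}\label{eq:area}
\int_\Theta\varphi(\theta)\,d\theta=\iint\sum_{\theta\in\cS(x,c)}\frac{\varphi(\theta)}{\Delta(\theta)}\,dx\,dc .
\end{equation}
The prior density of $c$ is therefore $p_{\cC}(c)=\int\sum_{\cS(x,c)}p/\Delta\,dx$, and its posterior density is $\pi_{\cC}=L_{\cC}p_{\cC}/Z$. Both give full mass to $\cC=\{c:0<p_{\cC}(c)<\infty\}$.

An auxiliary sample is obtained by drawing $x$ from a density $g_c$ and then $\theta$ uniformly from $\cS(x,c)$. Its weight is
\begin{equation}\label{eq:w}
w=\frac{|\cS(x,c)|\,p(\theta)}{\Delta(\theta)\,g_c(x)},
\end{equation}
with $w=0$ if $\cS(x,c)$ is empty. Let $U$ consist of $N$ independent auxiliary samples, let $\mu_c$ be its law, and put
\[
\widehat p(c,U)=\frac1N\sum_{i=1}^Nw_i,\qquad \omega(c,U)=\frac{\widehat p(c,U)}{p_{\cC}(c)} .
\]
The new ingredient is the choice of $g_c$. We take the density supplied by Lemma~\ref{lem:env} for the semialgebraic family
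\begin{equation}\label{eq:fc}
f_c(x)=\sum_{\theta\in\cS(x,c)}\frac1{\Delta(\theta)} .
\end{equation}

\begin{algorithm}[ht]
\caption{One pseudo-marginal step from $(c,U)$}\label{alg:pm}
\begin{algorithmic}[1]
\State Draw $c'\sim q(\cdot\mid c)$. If $p_{\cC}(c')=0$, keep $(c,U)$ and go to line 3.
\State Draw $U'\sim\mu_{c'}$, and move to $(c',U')$ with probability
\[
1\wedge\frac{L_{\cC}(c')\,\widehat p(c',U')\,q(c\mid c')}{L_{\cC}(c)\,\widehat p(c,U)\,q(c'\mid c)} .
\]
\State Report one of the current auxiliary samples, chosen with probability proportional to its weight \eqref{eq:w}.
\end{algorithmic}
\end{algorithm}

Let $\widetilde P$ be the kernel of Algorithm~\ref{alg:pm} and $\theta_k$ the sample reported at step $k$. Let $P$ be the ideal Metropolis--Hastings kernel with target $\pi_{\cC}$ and proposal density $q$. Define
\[
\Pi(dc,dU)=\pi_{\cC}(c)\,\omega(c,U)\,\mu_c(dU)\,dc .
\]
Two details differ from \citet{WHL}. The invariant measure needs the factor $\omega$, and the reconstruction weights must include the Jacobian factor that appears in the estimator.

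Part (i) of the next theorem is the main point. The argument for (ii) is standard \citep{AR,ADH}, and the passage from bounded weights to convergence rates follows \citet{AR} and \citet{AV}.

\begin{theorem}\label{thm:pm}
Under Assumption~\ref{ass:main} there is a constant $W=\kappa W_1$, where $W_1$ depends only on $d$ and on the number and degrees of the polynomials defining $\xi$ and $\Theta$, such that the following hold for every likelihood, every $q$ and every $N\ge1$.
\begin{enumerate}
\item[(i)] For every $c\in\cC$, the estimator takes $O(N)$ operations, uniformly in $c$, and
\[
\E\,\omega=1,\qquad \omega\le W\ \text{almost surely},\qquad \Var(\omega)\le (W-1)/N .
\]
\item[(ii)] $\widetilde P$ is $\Pi$-reversible, and $\TV(\mathcal L(\theta_k),\pi)\le\TV(\mathcal L(c_k,U_k),\Pi)$.
\item[(iii)] $W^{-1}\Gap(P)\le\Gap(\widetilde P)\le\Gap(P)$.
\item[(iv)] Suppose that $0<q_-\le q\le q_+<\infty$ on $\cC\times\cC$, and let $M=\operatorname{ess\,sup}\pi_{\cC}$. If $M<\infty$, then from every initial state with $0<\pi_{\cC}\,\omega\le MW$, and hence from $\Pi$-almost every state,
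\[
\TV(\mathcal L(\theta_k),\pi)\le\Bigl(1-\frac{q_-}{MW}\Bigr)^k .
\]
If $M=\infty$, then $\Gap(\widetilde P)=0$, and the same is true for any other nonnegative unbiased estimator.
\end{enumerate}
\end{theorem}

\begin{proof}
For $c\in\cC$ we have $p_-\int f_c\le p_{\cC}(c)\le p_+\int f_c$, so Lemma~\ref{lem:env} applies and gives the cost bound. Since $g_c>0$ almost everywhere on $\{f_c>0\}$,
\begin{equation}\label{eq:unb}
\E\{w\varphi(\theta)\}=\int\sum_{\theta\in\cS(x,c)}\frac{\varphi(\theta)p(\theta)}{\Delta(\theta)}\,dx .
\end{equation}
Taking $\varphi=1$ gives $\E\,\omega=1$. Almost surely $1/\Delta(\theta)\le f_c(x)\le v_cg_c(x)$, so
\begin{equation}\label{eq:wbound}
w\le K_0p_+v_c\le K_0p_+W_0\int f_c\le\kappa K_0W_0\,p_{\cC}(c).
\end{equation}
Put $W_1=K_0W_0$. A variable in $[0,W]$ with mean one has variance at most $W-1$, which proves (i). To obtain the stated dependence of $W_1$, include the coefficients of the defining polynomials in the parameter $\tau$, restricted to the semialgebraic set of values for which $\Theta$ is bounded. Only finitely many Boolean formulas and coordinate partitions remain.

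Write $\omega'=\omega(c',U')$. Under $\Pi$, accepted moves have the symmetric density
\begin{equation}\label{eq:flow}
\min\{\pi_{\cC}(c)q(c'\mid c)\,\omega,\ \pi_{\cC}(c')q(c\mid c')\,\omega'\}
\end{equation}
with respect to $\mu_c(dU)\mu_{c'}(dU')\,dc\,dc'$. This proves reversibility. If $(c,U)\sim\Pi$, then by \eqref{eq:unb} and \eqref{eq:area} the reported sample satisfies
\[
\E\varphi(\theta)=\int\frac{L_{\cC}(c)}Z\,\E_{\mu_c}\Bigl\{\frac1N\sum_iw_i\varphi(\theta^{(i)})\Bigr\}dc=\int\varphi\,\pi .
\]
Reporting is a Markov kernel and so contracts total variation. This proves (ii).

Let $A(c,c')$ be \eqref{eq:flow} with $\omega=\omega'=1$, and let $a(c)=\int A(c,c')\,dc'/\pi_{\cC}(c)$ be the acceptance probability of $P$. For any set $B$ we have $\mathcal E_P(\mathbf 1_B)\le\int_Ba\,\pi_{\cC}$. Since $\pi_{\cC}$ has no atoms, we can choose $B$ of arbitrarily small mass on which $a$ is close to its essential infimum. Hence
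\begin{equation}\label{eq:acc}
\Gap(P)\le\operatorname{ess\,inf}a .
\end{equation}
For $\varphi\in L^2(\Pi)$, let $\bar\varphi(c)$ and $V_\varphi(c)$ be its conditional mean and variance given $c$. By (i), the quantity \eqref{eq:flow} is at least $A(c,c')\omega\omega'/W$. Integrating over $U$ and $U'$ and using \eqref{eq:acc},
\[
W\mathcal E_{\widetilde P}(\varphi)\ge\mathcal E_P(\bar\varphi)+\int aV_\varphi\,\pi_{\cC}\ge\Gap(P)\Var_\Pi(\varphi).
\]
Conversely, by Jensen's inequality the mean of \eqref{eq:flow} over $U,U'$ is at most $A(c,c')$. Testing with functions of $c$ gives $\Gap(\widetilde P)\le\Gap(P)$ for any nonnegative unbiased estimator. This proves (iii).

If $M<\infty$, the set $\{0<\pi_{\cC}\,\omega\le MW\}$ is absorbing and has full $\Pi$-measure. On this set
\[
\widetilde P\bigl((c,U),(dc',dU')\bigr)\ge q_-\Bigl(1\wedge\frac{\pi_{\cC}(c')\omega'}{\pi_{\cC}(c)\omega}\Bigr)\mu_{c'}(dU')\,dc'\ge\frac{q_-}{MW}\,\Pi(dc',dU').
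\]
Doeblin's theorem and (ii) give the rate. If $M=\infty$, then $a(c)\le q_+/\pi_{\cC}(c)$ and \eqref{eq:acc} give $\Gap(P)=0$, and hence $\Gap(\widetilde P)=0$.
\end{proof}

The choice of $g_c$ matters even when $\xi$ is uniformly regular. Take $\xi=\theta_1^2+\theta_2^2$ with a uniform prior on the annulus $1\le\xi\le4$. Then $\E w^2$ is a constant multiple of $\int_{-\sqrt c}^{\sqrt c}\{(c-x^2)g_c(x)\}^{-1}dx$. This is infinite for every uniform or Gaussian proposal covering the fibre.

By \eqref{eq:unb} and \eqref{eq:wbound}, accepting an auxiliary sample with probability $w/(K_0p_+v_c)$ yields an exact draw from $\pi(\cdot\mid c)$ after at most $W$ attempts on average. Thus the exact teleportation kernel of \citet{KK} can be implemented at bounded expected cost for every rational $\xi$.

\subsection{Moving between fibres}\label{sec:between}

Theorem~\ref{thm:pm} locates the remaining difficulty in the proposal $q$. In \eqref{eq:toy} we have $p_{\cC}(c)=\log(1/c)$, so $M=\infty$ under Gaussian noise. Even when $M$ is finite, it grows as the data become more informative. We now construct a proposal that removes both problems.

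\begin{assumption}\label{ass:ode}
The map $x_0$ has no pole on $\Theta$. For each $\theta\in\Theta$ the solution of \eqref{eq:model} exists on $[0,1]$, and a common denominator $Q_0$ of $F$ and $G$ does not vanish along it. For times $0\le t_1\le\dots\le t_T\le1$ and data $Y_i\in\R^m$, the likelihood is
\[
L=e^{-\Phi},\qquad\Phi(\theta)=\frac1{2\sigma^2}\sum_{i=1}^T|Y_i-y(t_i;\theta)|^2 .
\]
\end{assumption}

\subsubsection{Identifiable coordinates with two-sided bounds}

Distances between values of $\xi$ need not be comparable to distances between outputs. We therefore pass to a possibly redundant list of identifiable combinations. The use of an ascending chain of ideals to obtain a linear differential equation is taken from \citet{NY}. For qualitative identification from finitely many measurements, see \citet{Son}.

\begin{lemma}\label{lem:eta}
Under Assumption~\ref{ass:ode} there are an integer $T_0$ and a rational map $\eta$ without poles on $\Theta$, with $\dim\eta(\Theta)\le r$, such that the following hold for all $\theta,\theta'\in\Theta$, where $\delta=y(\cdot;\theta')-y(\cdot;\theta)$.
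\begin{enumerate}
\item[(a)] $\sup_{[0,1]}|\delta|+\sup_{[0,1]}|\dot\delta|\le|\eta(\theta')-\eta(\theta)|$.
\item[(b)] Call the times \emph{$\gamma$-spread} if no interval of length $\gamma$ contains more than $T/T_0$ of them. For every $\gamma>0$ there is $\lambda>0$, depending only on $\gamma$ and the model, such that all $\gamma$-spread times satisfy
\[
\frac1T\sum_{i=1}^T|\delta(t_i)|^2\ge\lambda\,|\eta(\theta')-\eta(\theta)|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_j$ be the $j$th Lie derivative of $G$ along $F$, so that $y^{(j)}=G_j(x,\theta)$. Introduce a second copy $(\tilde x,\theta')$ of the variables, and let $\widetilde Q_0=Q_0(\tilde x,\theta')$. The components of $G_j(\tilde x,\theta')-G_j(x,\theta)$ lie in the Noetherian ring $\R[x,\theta,\tilde x,\theta',1/Q_0,1/\widetilde Q_0]$. For some $J\ge1$, those with $j=J$ therefore belong to the ideal generated by those with $j<J$. Evaluating along two trajectories gives
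\[
\delta^{(J)}(t)=\sum_{j<J}A_j(t;\theta,\theta')\,\delta^{(j)}(t).
\]
The matrices $A_j$ are continuous on the compact set $[0,1]\times\Theta^2$. Hence $X=(\delta,\dots,\delta^{(J-1)})$ satisfies $|\dot X|\le a|X|$ for a constant $a$, and Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
e^{-a}|X(0)|\le|X(t)|\le e^a|X(0)| .
\end{equation}
Define
\[
\eta(\theta)=(1+a)e^a\,\bigl(G_j(x_0(\theta),\theta)\bigr)_{0\le j<J}\in\R^{mJ}.
\]
Then $\eta(\theta')-\eta(\theta)=(1+a)e^aX(0)$, and (a) follows. The map $\eta$ is constant on the fibres of $\xi$. On an open subset of $\Theta$ where $\xi$ is a submersion, $D\eta$ thus has rank at most $r$. As $\eta$ is rational, this holds everywhere, and $\dim\eta(\Theta)\le r$.

For (b), divide $[0,1]$ into $n_0\ge\max(1,2a\sqrt{mJ})$ equal intervals, and let $I$ be one of them. Take $J$ points $s_1,\dots,s_J\in I$ with mutual distances at least $\gamma/2$, and let $H$ be the polynomial of degree less than $J$ that interpolates $\delta$ there. By Rolle's theorem, for $j<J$ each component of $(\delta-H)^{(j)}$ has a zero in $I$. Integrating from these zeros shows that each such component is bounded on $I$ by $n_0^{-1}\sup_I|\delta^{(J)}|\le an_0^{-1}\sup_I|X|$. Lagrange's formula bounds the derivatives of $H$, and we obtain
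\[
\sup_I|X|\le C_\gamma\max_j|\delta(s_j)|+\tfrac12\sup_I|X| .
\]
With \eqref{eq:gron}, this gives $\max_j|\delta(s_j)|\ge c_\gamma|\eta(\theta')-\eta(\theta)|$ for some $c_\gamma>0$. Consequently the set
\[
\{t\in[0,1]:|\delta(t)|<c_\gamma|\eta(\theta')-\eta(\theta)|\}
\]
contains no $J$ such points in any $I$, and it is covered by $n_0J$ intervals of length $\gamma$. With $T_0=2n_0J$, it contains at most half of the times. Take $\lambda=c_\gamma^2/2$.
\end{proof}

The times $t_i=i/T$ are $1/(2T_0)$-spread for every $T\ge2T_0$. Any fixed set of at least $T_0$ distinct times, each replicated equally often, is also $\gamma$-spread for a fixed $\gamma$.

Put
\[
s=\frac\sigma{\sqrt T},\qquad D(\theta,\theta')=\frac{|\eta(\theta')-\eta(\theta)|}{s},\qquad
R(\theta)=\frac1{\sigma\sqrt T}\max_k\Bigl|\sum_{i\ge k}\{Y_i-y(t_i;\theta)\}\Bigr| .
\]
A \emph{forward solve} computes the values $y(t_i;\theta)$ for one $\theta$, and from them $\Phi(\theta)$ and $R(\theta)$.

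\begin{lemma}\label{lem:phi}
With $D=D(\theta,\theta')$, for all data,
\begin{equation}\label{eq:up}
|\Phi(\theta')-\Phi(\theta)|\le\tfrac12D^2+R(\theta)D,\qquad R(\theta')\le R(\theta)+D .
\end{equation}
If the times are $\gamma$-spread, then also
\begin{equation}\label{eq:low}
\Phi(\theta')-\Phi(\theta)\ge\tfrac\lambda2D^2-R(\theta)D .
\end{equation}
\end{lemma}

\begin{proof}
Let $e_i=Y_i-y(t_i;\theta)$ and $E_k=\sum_{i\ge k}e_i$. Then
\[
\Phi(\theta')-\Phi(\theta)=\frac1{2\sigma^2}\sum_i|\delta(t_i)|^2-\frac1{\sigma^2}\sum_i\langle e_i,\delta(t_i)\rangle .
\]
By Lemma~\ref{lem:eta}, the first term is at most $D^2/2$, and at least $\lambda D^2/2$ for $\gamma$-spread times. Summation by parts turns the last sum into $\langle E_1,\delta(t_1)\rangle+\sum_{k\ge2}\langle E_k,\delta(t_k)-\delta(t_{k-1})\rangle$. By Lemma~\ref{lem:eta}(a), its modulus is at most $sD\max_k|E_k|=\sigma^2R(\theta)D$. Finally, replacing $\theta$ by $\theta'$ changes each $E_k$ by at most $TsD=\sigma\sqrt T D$.
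\end{proof}

\begin{lemma}\label{lem:vol}
For $\theta^*\in\Theta$ and $t>0$, let $V(t)=\vol\{\theta\in\Theta:|\eta(\theta)-\eta(\theta^*)|\le t\}$.
\begin{enumerate}
\item[(a)] $\log\{\vol(\Theta)/V(t)\}\le C\log(e+1/t)$, with $C$ independent of $\theta^*$.
\item[(b)] There is $C_*\ge1$, depending on $\theta^*$, such that $V(ut)\le C_*u^{C_*}V(t)$ for all $t>0$ and $u\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(t)$ be the infimum over $\theta^*$ of the inradius of $\{\theta\in\Theta:|\theta-\theta^*|\le t\}$. It is positive, because $\Theta$ is covered by finitely many balls of radius $t/2$ centred at interior points. It is also nondecreasing and semialgebraic, so $\psi(t)\ge c_0t^{a}$ on $(0,1]$ for some $c_0,a>0$. Since $\eta$ is Lipschitz on $\Theta$, (a) follows.

By (F2), for small $t$ the function $V$ is a polynomial in $\log(1/t)$ whose coefficients are convergent Puiseux series. As $V>0$, it is asymptotic to $c_1t^\alpha\log^j(1/t)$ for some $c_1>0$, $\alpha$ and $j$. Thus $V(2t)/V(t)$ is bounded near zero. It is bounded elsewhere because $V$ is monotone and bounded. Iterating gives (b).
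\end{proof}

\subsubsection{Construction and convergence of the sampler}

We bound the likelihood by a step function, refined by branch and bound. Such refinements are used for rejection sampling by \citet{SY} and \citet{MTM}, and our count of refinements is in the spirit of \citet{Mun}. Here the partition is made in the coordinates $\eta$, so no cell is ever divided along a fibre. Lemma~\ref{lem:env} makes it possible to sample the resulting curved cells.

Fix a target rate $\varrho\in(0,1)$ and put $\varepsilon=\varrho/3$. For a half-open cube $B\subset\R^{mJ}$, let $\Theta_B=\{\theta\in\Theta:\eta(\theta)\in B\}$. These sets form a semialgebraic family. Applied to their indicators, Lemma~\ref{lem:env} gives $g_B$, $v_B$ and a constant $W_0$. Cubes with $\vol(\Theta_B)=0$ are discarded. For the others, choose $\theta_B\in\Theta_B$ by a fixed semialgebraic selection, and use one forward solve to compute
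\[
h_B=\frac{\operatorname{diam}B}{s},\qquad o_B=\tfrac12h_B^2+R(\theta_B)h_B,\qquad u_B=L(\theta_B)e^{o_B}.
\]
By \eqref{eq:up},
\begin{equation}\label{eq:sand}
L\le u_B\le e^{2o_B}L\quad\text{on }\Theta_B .
\end{equation}
Call $B$ \emph{fine} if $o_B\le\varepsilon$, and \emph{coarse} otherwise.

\begin{algorithm}[ht]
\caption{Identifiability-aware sampler with rate $\varrho$}\label{alg:main}
\begin{algorithmic}[1]
\Statex \emph{Set-up.}
\State Let $\mathcal B$ consist of one fixed cube containing $\eta(\Theta)$.
\While{$\sum_{B\in\mathcal B\text{ coarse}}u_Bv_B>\frac{\varepsilon}{\kappa W_0}\sum_{B\in\mathcal B\text{ fine}}u_Bv_B$}
\State Replace a coarse cube with largest $u_Bv_B$ by its undiscarded dyadic children.
\EndWhile
\State Put $u=u_B$ on $\Theta_B$ for $B\in\mathcal B$, and $u=L$ on the remaining null set.
\Statex \emph{One step from $\theta$.}
\Repeat
\State Draw $B\in\mathcal B$ with probability proportional to $u_Bv_B$, and then $\theta'\sim g_B$.
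\State Retain $\theta'$ with probability $p(\theta')\mathbf 1_{\Theta_B}(\theta')/\{p_+v_Bg_B(\theta')\}$.
\Until{$\theta'$ is retained}
\State Move to $\theta'$ with probability $1\wedge\{(L/u)(\theta')/(L/u)(\theta)\}$.
\end{algorithmic}
\end{algorithm}

The retained point has density $Q\propto up$. Disintegrate $Q$ along $\xi$ into a density $q(c)$ and a proposal on each fibre. The one-sample importance estimator of the marginal posterior, divided by $q(c)$, is then proportional to $Lp/Q$, and so to $L/u$. The chain is therefore a pseudo-marginal chain on $c$ with $N=1$ and an independence proposal. We denote its kernel on $\Theta$ by $K$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:main} and~\ref{ass:ode} hold, and let $\varrho\in(0,1)$.
\begin{enumerate}
\item[(i)] For all times, all data and all $\sigma>0$, the set-up terminates, $K$ is $\pi$-reversible, and
\[
\sup_{\theta\in\Theta}\TV\bigl(K^k(\theta,\cdot),\pi\bigr)\le\varrho^k,\qquad k\ge0 .
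\]
A step takes one new forward solve and an expected number of operations bounded in terms of the model and $\kappa$.
\item[(ii)] Let the times be $\gamma$-spread, and put $\Lambda=\log(e+\sqrt T/\sigma)$. For any data and any $\theta^*\in\Theta$, put $b=1+R(\theta^*)$. The set-up takes $n$ forward solves and $O(n\log(2n))$ operations, where
\[
n\le C(\Lambda+b^2)^r\qquad\text{and}\qquad n\le C\Lambda+C_*b^{2r}.
\]
Here $C$ depends only on the model, $\kappa$, $\varrho$ and $\gamma$, while $C_*$ may also depend on $\theta^*$.
\item[(iii)] If, in addition, the $Y_i$ are independent with laws $\mathcal N(y(t_i;\theta^*),\sigma^2I_m)$, then, with constants of the same kinds,
\[
\E\,n\le\min\{C\Lambda^r,\ C\Lambda+C_*\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For given data $R$ is bounded on $\Theta$, so all sufficiently small cubes are fine and the set-up terminates. Write $p(\Theta_B)$ for the prior mass of $\Theta_B$. By \eqref{eq:env},
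\begin{equation}\label{eq:prior}
p_-v_B/W_0\le p(\Theta_B)\le p_+v_B .
\end{equation}
The stopping rule thus gives $\sum_{\rm coarse}u_Bp(\Theta_B)\le\varepsilon\sum_{\rm fine}u_Bp(\Theta_B)$. By \eqref{eq:sand},
\[
\int up\le(1+\varepsilon)e^{2\varepsilon}Z\le e^{\varrho}Z .
\]
The kernel $K$ is an independence Metropolis--Hastings kernel and is $\pi$-reversible. Since $0<L/u\le1$ everywhere on $\Theta$, the usual minorization \citep{MT} gives
\[
K(\theta,d\theta')\ge Q(\theta')\frac{L(\theta')}{u(\theta')}\,d\theta'=\frac Z{\int up}\,\pi(d\theta')\ge(1-\varrho)\,\pi(d\theta').
\]
This proves the rate. By \eqref{eq:prior}, each pass through the inner loop succeeds with probability at least $1/(\kappa W_0)$. A pass needs no forward solve. It takes a bounded number of operations once an alias table for the weights $u_Bv_B$ has been built \citep{Wal}. This proves (i).

For (ii), let $\nu$ be the total number of cubes that are split. We may assume $\nu\ge1$. Then $n\le1+2^{mJ}\nu$, and $|\mathcal B|\le2^{mJ}\nu$ at all times. Storing the coarse cubes in a heap and updating the two sums gives the bound on operations, so it remains to bound $\nu$.

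\emph{Step 1: a split cube has a large envelope mass.} At all times $\sum_{\mathcal B}u_Bv_B\ge\int_\Theta L$. While the loop continues, the coarse cubes carry at least a fraction $\varepsilon/(2\kappa W_0)$ of this sum. Every split cube therefore satisfies
\begin{equation}\label{eq:heavy}
u_Bv_B\ge\frac1{C\nu}\int_\Theta L\ge\frac{e^{-1/2-b}}{C\nu}\,L(\theta^*)V(s),
\end{equation}
where we used \eqref{eq:up} on the set $\{D(\theta^*,\cdot)\le1\}$.

\emph{Step 2: a split cube is close to $\eta(\theta^*)$.} Write $h=h_B$ and $D=D(\theta^*,\theta_B)$. By Lemmas~\ref{lem:phi} and~\ref{lem:env},
\begin{equation}\label{eq:three}
o_B\le\tfrac12h^2+(b+D)h,\qquad
\log\frac{u_B}{L(\theta^*)}\le-\tfrac\lambda2D^2+bD+o_B,\qquad
v_B\le W_0V\bigl(s(D+h)\bigr).
\end{equation}
Insert these bounds in \eqref{eq:heavy}. Young's inequality and $b\ge1$ give
\[
D^2\le C_1\Bigl\{h^2+b^2+\log\nu+\log^+\frac{V(s(D+h))}{V(s)}\Bigr\},
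\]
with $C_1$ independent of $\theta^*$. By Lemma~\ref{lem:vol}(a), the last term is at most $C\Lambda$. By Lemma~\ref{lem:vol}(b), it is also at most $(D^2+h^2)/(2C_1)+C_*$, after increasing $C_*$. Hence every split cube satisfies
\begin{equation}\label{eq:near}
D^2\le C(h^2+H),\qquad H=H_0+\log\nu,
\end{equation}
for either choice $H_0=b^2+\Lambda$ or $H_0=b^2+C_*$.

\emph{Step 3: counting.} Consider first the split cubes with $h\ge\sqrt H$. By \eqref{eq:near}, each lies within $C\operatorname{diam}B$ of $\eta(\theta^*)$, so each dyadic generation contains at most $C$ of them. As $H\ge1$, they have diameter at least $s$ and belong to at most $C\Lambda$ generations.

For a split cube with $h<\sqrt H$ we have $D\le C\sqrt H$ and $b\le\sqrt H$. The cube is coarse, so \eqref{eq:three} gives $\varepsilon<o_B\le Ch\sqrt H$. Thus $h\ge1/(C\sqrt H)$. The cube also meets the part of $\eta(\Theta)$ within distance $Cs\sqrt H$ of $\eta(\theta^*)$. By (F1), a generation contains at most $C(\sqrt H/h)^r$ such cubes. Summing this geometric series over the admissible $h$ gives at most $CH^r$ cubes.

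Altogether $\nu\le C\{\Lambda+H_0^r+(\log\nu)^r\}$. Since $C(\log\nu)^r\le\nu/2+C'$, we obtain $\nu\le C(\Lambda+H_0^r)$. The two choices of $H_0$ give (ii).

Under the hypothesis of (iii), L\'evy's maximal inequality gives $\Pr\{R(\theta^*)>t\}\le2\Pr\{|\mathcal N(0,I_m)|>t\}$. Hence $\E b^{2r}$ is bounded in terms of $m$ and $r$, and (iii) follows from (ii).
\end{proof}

The same set-up gives independent samples. Accepting a draw from $Q$ with probability $L/u$ produces an exact draw from $\pi$ after at most $1/(1-\varrho)$ forward solves on average.

For comparison, suppose that the output is not constant on $\Theta$, the times are $\gamma$-spread and $R(\theta^*)$ stays bounded. By \eqref{eq:low}, $\min\pi/\max\pi\le Ce^{-c_0T/\sigma^2}$ for some $c_0>0$. The number of steps that Theorem~3.1 of \citet{WHL} certifies as sufficient for accuracy $\epsilon$ is then exponential in $T/\sigma^2$, and \eqref{eq:WHL} calls for $N$ of order $\epsilon^{-2}$. Theorem~\ref{thm:main} reaches the same accuracy with $N=1$ and $O(\Lambda+\log(1/\epsilon))$ forward solves for each fixed $\theta^*$, set-up included.

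\section{Case Studies}\label{sec:case}

The following examples are analytical. The first two models are those studied by \citet{WHL}. In each case the prior is uniform on a box, whose endpoints are marked by the subscripts $-$ and $+$.

\subsection{SI Model}

For a known population size $P_0$, the model is $I'=(\beta P_0-\gamma)I-\beta I^2$ with $y=\rho I$ and positive parameters $(\beta,\rho,\gamma,I_0)$. The identifiable combinations are $\xi=(\beta P_0-\gamma,\ \beta/\rho,\ \rho I_0)$. With $\theta_{\mathcal I}=\rho$ one finds $\Delta=1$, so $f_c$ is the indicator of the interval $J_c$ given by
\[
\max\Bigl\{\rho_-,\frac{\beta_-}{c_2},\frac{\gamma_-+c_1}{P_0c_2},\frac{c_3}{I_{0,+}}\Bigr\}\le\rho\le
\min\Bigl\{\rho_+,\frac{\beta_+}{c_2},\frac{\gamma_++c_1}{P_0c_2},\frac{c_3}{I_{0,-}}\Bigr\}.
\]
A uniform proposal on the whole prior range of $\rho$ has nonzero normalized weight $(\rho_+-\rho_-)/|J_c|$. This is unbounded near the boundary of $\cC$, although $\xi$ has no critical point. The uniform proposal on $J_c$ satisfies \eqref{eq:env} with $W_0=1$, and Algorithm~\ref{alg:pm} then reproduces the ideal marginal chain.

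\subsection{HIV Model}

Consider
\[
x_1'=\lambda-\rho x_1-\beta x_1x_3,\qquad x_2'=\beta x_1x_3-\delta x_2,\qquad x_3'=\nu\delta x_2-c_Vx_3,\qquad y=x_3,
\]
with nonnegative parameters and $\rho_->0$, started from $(\lambda/\rho,0,V_0)$ with $V_0>0$ known. Multiplying $x_1$ and $x_2$ by $\nu$ shows that the output depends on $(\lambda,\nu)$ only through $c_1=\lambda\nu$. Take $\xi=(\lambda\nu,c_V,\rho,\beta,\delta)$ and $\theta_{\mathcal I}=\lambda$. Then $f_c(\lambda)=1/\lambda$ on an interval, and the log-uniform proposal on that interval gives $W=1$.

If $\lambda_-=\nu_-=0$, the box contains the singular fibres $c_1=0$, and the prior density of $c_1$ is proportional to $\log(\lambda_+\nu_+/c_1)$. A Gaussian likelihood is bounded below on $\Theta$, so $\pi_{\cC}$ is unbounded. By Theorem~\ref{thm:pm}(iv), proposals $q$ bounded above and below then give no spectral gap for any $N$. Theorem~\ref{thm:main} applies unchanged, with $r=5$.

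\subsection{Two-Compartment Model}

Let $x_j'=-k_jx_j$ and $x_j(0)=a_j\ge0$ for $j=1,2$, with $y=x_1+x_2$. Generically, $\xi=(k_1+k_2,\ k_1k_2,\ y(0),\ y'(0))$ is identifiable. Suppose, however, that the box allows $a_2=0$ and the true output is a single exponential. The observationally equivalent parameters then include a segment on which $a_2=0$ and $k_2$ is free, so no lower bound as in Lemma~\ref{lem:eta}(b) holds for $\xi$.

The difference of two outputs solves a fourth-order linear equation whose coefficients are polynomials in the four rates. We can therefore take $J=4$, with $\eta$ proportional to $(a_1(-k_1)^j+a_2(-k_2)^j)_{0\le j\le3}$. Theorem~\ref{thm:main} gives an expected set-up of $O(\Lambda^4)$ solves, uniformly as the rates merge or a compartment empties. For each fixed true parameter, including the degenerate ones, it gives $O(\Lambda)$.

\section{Discussion}\label{sec:dis}

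Singularities of the identifiable map do not prevent uniform guarantees for pseudo-marginal inference. Within fibres, a piecewise monomial proposal in suitably shifted coordinates has bounded weights, with a bound that depends only on the algebraic size of the model and on $\kappa$. Between fibres, finitely many derivatives of the output control the likelihood from both sides. This yields a convergence rate that does not depend on the data.

The results have several limitations. The construction in Lemma~\ref{lem:prep} uses cell decomposition, so the preprocessing and the constants may be very large when there are many parameters. Algorithm~\ref{alg:main} needs upper bounds for the model constants $a$ and $W_0$. We have assumed exact arithmetic and exact ODE solves, and we report no numerical experiments. The rate in Theorem~\ref{thm:main} holds for all data, but the set-up bound needs enough distinct observation times and deteriorates under misspecification, when $R$ is large throughout $\Theta$. We do not know whether the uniform bound $\Lambda^r$ can be lowered to $\Lambda$.

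\end{document}
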